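\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\W}{\mathcal W}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\ext}{\mathrm{ext}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Strange attractors in the population density dynamics of excitatory spiking neurons with refractoriness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
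An absolute refractory period can destabilize the asynchronous state of an excitatory population of noisy integrate-and-fire neurons. We prove that it can also sustain chaos. We study the Fokker--Planck equation of one homogeneous population with a reflecting lower barrier and constant noise intensity. Suppose that its linearization has a nondegenerate exceptional point of order three at zero, with all other modes damped. We show that a non-null set of nearby parameters then gives a small-amplitude strange attractor, which carries an SRB measure and attracts an open set of initial states. Other nearby parameters give infinitely many stable limit cycles. We verify the hypothesis in two cases, both with zero or short transmission delay and suitably tuned input and coupling. With an exponential synapse of suitable time constant, it holds at strong noise for every continuous leak, every barrier, reset and threshold, and every positive refractory period. With instantaneous synapses, it holds when the leak is weak on the refractory time scale and the reset is near a specific point, about $0.494$ of the way from barrier to threshold. In this second input regime, an excitatory population without refractoriness can lose linear stability only through a simple real eigenvalue.
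\end{abstract}

\section{Introduction}

In the population density approach, a large homogeneous network of integrate-and-fire neurons is represented by the distribution $p_t(v)$ of its membrane potentials \cite{BH,MDG}. Each potential diffuses between a reflecting barrier $\alpha$ and a threshold $\theta$. A neuron that reaches $\theta$ spikes, stays silent for an absolute refractory period $\tau_0$, and restarts from the reset $H\in(\alpha,\theta)$. The density is continuous at $H$ and obeys the Fokker--Planck (FP) equation
\begin{equation}\label{eq:FP}
\partial_tp_t=-\partial_v\Sc p_t\quad(v\ne H),\qquad \Sc p_t:=[A(v)+\mu(t)]p_t-D\partial_vp_t .
\end{equation}
The firing rate is $\nu(t):=\Sc p_t(\theta)$, and the boundary conditions are
\begin{equation}\label{eq:BC}
p_t(\theta)=0,\qquad \Sc p_t(\alpha)=0,\qquad \Sc p_t(H^+)-\Sc p_t(H^-)=\nu(t-\tau_0).
\end{equation}
Here $A\in C[\alpha,\theta]$ is the leak and $D>0$ is constant. The leaky integrate-and-fire (LIF) neuron has $A(v)=-v$, with the membrane time constant as unit of time. Recurrent coupling acts on the mean input:
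\begin{equation}\label{eq:coupling}
\mu(t)=\mu_\ext+JI(t),\qquad \tau_s\dot I(t)=-I(t)+\nu(t-\delta).
\end{equation}
The total coupling $J>0$ is excitatory, $\delta\ge0$ is a transmission delay, and $\tau_s\ge0$ is a synaptic time constant. For $\tau_s=0$ the synapse is instantaneous and $I(t)=\nu(t-\delta)$.

\subsection{Refractoriness and collective dynamics}

Falorsi, Vinci and Mattia \cite{FVM} developed the spectral theory of \eqref{eq:FP}--\eqref{eq:BC} for $\tau_0>0$. They computed the transfer function and identified exceptional points, where eigenvalues of the uncoupled population coalesce. They also found numerically that increasing $\tau_0$ can turn a stable excitatory population into an oscillator, and they left the nonlinear analysis open. This raises the question of which attractors refractoriness can create.

Rigorous work on the nonlinear FP equation without refractoriness covers linearized stability \cite{CCR}, convergence to equilibrium \cite{flux}, and asymptotic descriptions of oscillations under delayed inhibition \cite{IRSS,RS}. Hopf bifurcations and center manifolds have been obtained for other neuronal mean-field equations \cite{CTV,FV}. In rate models, refractoriness produces oscillations in one excitatory population \cite{CE,PDD} and, numerically, chaos in two \cite{PDD}. Collective chaos has also been observed for quadratic neurons with delayed inhibition \cite{PM}. We know of no published proof of a chaotic attractor for \eqref{eq:FP}--\eqref{eq:coupling}.

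In this work we prove that such attractors exist. Sections~\ref{sec:state} and \ref{sec:spectrum} set up the coupled dynamics and its spectrum. Section~\ref{sec:nonlinear} gives a criterion that involves only the transfer function and the gain function: a nondegenerate triple eigenvalue at zero, with all other modes damped, produces small strange attractors and infinitely many stable limit cycles at suitable nearby parameters (Theorem~\ref{thm:criterion}). Section~\ref{sec:existence} verifies the criterion, for $\delta/\tau_0$ zero or small, in two situations.
\begin{itemize}
\item If $\tau_s>0$ may be chosen together with $\mu_\ext$, $D$ and $J$, it holds at strong noise for \emph{every} neuron with $\tau_0>0$ (Theorem~\ref{thm:every}).
\item If $\tau_s=0$, it holds when $(H-\alpha)/(\theta-\alpha)$ is near a constant $h_*\approx0.494$ and the leak is weak on the time scale $\tau_0$ (Theorem~\ref{thm:instant}). This is the model of \cite{FVM} with constant $D$. The case $\delta=0$ is included, and then $\tau_0$ is the only delay in the system.
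\end{itemize}
In the second input regime, setting $\tau_0=0$ removes the mechanism (Proposition~\ref{prop:none}).

The route from a triple zero eigenvalue to chaos is due to Arneodo, Coullet, Spiegel and Tresser \cite{ACST}. It was made rigorous for ordinary differential equations by Ib\'a\~nez and Rodr\'iguez \cite{IR}; see also \cite{BIR,DIR}. Our contribution is to show that refractoriness creates this singularity in the FP equation, that the infinitely many remaining modes are stable there, and that the network parameters unfold it.

\section{State space of the coupled population}\label{sec:state}

We assume $\tau_0>0$ except in Section~\ref{sec:none}. As in \cite{FVM}, the state includes the recent firing history. For the nonlinear problem we also need a norm that controls the rate. Let
\[
\Y:=\{p=(\theta-v)g:\ g\in C[\alpha,\theta]\},\qquad \|p\|:=\|g\|_\infty .
\]
Then $\nu=-Dp'(\theta)$ is a bounded functional on $\Y$. With $r:=\max(\tau_0,\delta)$, put
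\[
\X:=\{(p,n,I)\in\Y\times C[0,r]\times\mathbb R:\ n(0)=-p'(\theta)\},
\]
omitting $I$ when $\tau_s=0$. Along a solution $Dn_t(\tau)=\nu(t-\tau)$, so $Dn_t|_{[0,\tau_0]}$ is the refractory density. The mass is
\[
M:=\int_\alpha^\theta p\,dv+D\int_0^{\tau_0}n\,d\tau ,
\]
and $\X_1$ denotes the states with $M=1$.

\subsection{Definition of the semiflow}

A \emph{test function} is an $f\in C^2[\alpha,\theta]$ with $f'(\alpha)=0$.

\begin{definition}
A solution is a continuous path in $\X$, with $Dn_t(\tau)=\nu(t-\tau)$, that satisfies \eqref{eq:coupling} and, for every test function,
\begin{equation}\label{eq:weak}
\frac d{dt}\int fp_t=\int\big(Df''+[A+\mu(t)]f'\big)p_t+f(H)\nu(t-\tau_0)-f(\theta)\nu(t).
\end{equation}
\end{definition}

This is the weak form of \eqref{eq:FP}--\eqref{eq:BC}. Taking $f=1$ shows that $M$ is conserved. Let $G_t(v,v')$ be the heat kernel of $\partial_v^2$ with a Neumann condition at $\alpha$ and a Dirichlet condition at $\theta$. Let $U(t)$ and $K(t)$ be the operators with kernels $G_t$ and $\partial_{v'}G_t$.

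\begin{lemma}\label{lem:mild}
Equation \eqref{eq:weak} is equivalent to
\begin{equation}\label{eq:mild}
p_t=U(Dt)p_0+\int_0^t\Big\{K(D(t-u))[A+\mu(u)]p_u+G_{D(t-u)}(\cdot,H)\,\nu(u-\tau_0)\Big\}du .
\end{equation}
The semigroup $U$ is strongly continuous on $\Y$. On bounded parts of the sector $|\arg t|<\pi/4$, the operators $U(t),K(t)$ are compact on $\Y$, all three kernels are holomorphic in $t$, and
\[
\|U(t)\|\le C,\qquad \|K(t)\|+\|G_t(\cdot,H)\|\le C|t|^{-1/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:manifold}. The only nonlinearity in \eqref{eq:mild} is the bounded bilinear term $JIp$, and the kernels are integrable. The contraction principle therefore gives a local semiflow on $\X$ whose time-$t$ maps are analytic in the state and in $\mu_\ext,D,J$, and also in $\tau_s$ when $\tau_s>0$.

\subsection{Stationary states}

For a constant input $\mu$, the stationary density is
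\begin{equation}\label{eq:stationary}
\phi_0(v)=\frac{\Phi}{D}\,w(v)\int_{H\vee v}^\theta\frac{du}{w(u)},\qquad w(v):=\exp\int_\alpha^v\frac{A+\mu}{D}.
\end{equation}
The gain function $\Phi=\Phi(\mu,D)$ is the stationary rate, fixed by $M=1$. Since $\phi_0/(\theta-v)$ is bounded below by a positive constant, all nearby states of $\X_1$ are probability distributions.

This state is stationary for the network exactly when $\mu_\ext=\mu-J\Phi(\mu,D)$. We therefore work with the parameter $\xi=(\mu,D,J)$ if $\tau_s=0$, and $\xi=(\mu,D,J,\tau_s)$ if $\tau_s>0$. The \emph{network parameters} are obtained from $\xi$ by replacing $\mu$ with $\mu_\ext$. The data $A,\alpha,H,\theta,\tau_0,\delta$ stay fixed.

\section{Spectrum of the coupled population}\label{sec:spectrum}

Let $\Lc^*f=Df''+(A+\mu)f'$. Let $\psi(\cdot,s)$ solve $\Lc^*\psi=s\psi$ with $\psi(\alpha,s)=1$ and $\partial_v\psi(\alpha,s)=0$. The characteristic function and the drift transfer function of \cite{FVM} are, after an integration by parts,
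\[
\Delta(s)=\psi(\theta,s)-e^{-s\tau_0}\psi(H,s),\qquad \Hc(s)=\frac1{\Delta(s)}\int_\alpha^\theta\partial_v\psi(v,s)\,\phi_0(v)\,dv .
\]
With $k(s):=e^{-s\delta}/(1+s\tau_s)$, define
\begin{equation}\label{eq:F}
F(s):=\Delta(s)\,[1-Jk(s)\Hc(s)]=f_1s+f_2s^2+f_3s^3+\cdots .
\end{equation}
The zero at $s=0$ reflects conservation of mass.

To compute $f_1$, let $u=\partial_s\psi(\cdot,0)$. Then $\Lc^*u=1$, $u'>0$ on $(\alpha,\theta]$, and $\Lc^*\partial_\mu u=-u'$. Testing the stationary equation with $u$ gives $\Delta'(0)=1/\Phi$. Testing it with $\partial_\mu u$ gives $\int u'\phi_0=\partial_\mu\Phi/\Phi$. Hence
\begin{equation}\label{eq:f1}
\Hc(0)=\partial_\mu\Phi>0,\qquad f_1=(1-J\partial_\mu\Phi)/\Phi .
\end{equation}

\subsection{Root functions}

Write $q,\nu_1,I_1$ for the deviations of $p,\nu,I$ from the stationary state. The linearized system consists of $\tau_s\dot I_1=-I_1+\nu_1(t-\delta)$ and
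\begin{equation}\label{eq:linear}
\frac d{dt}\int fq_t=\int(\Lc^*f)q_t+JI_1(t)\int f'\phi_0+f(H)\nu_1(t-\tau_0)-f(\theta)\nu_1(t).
\end{equation}
It defines a strongly continuous semigroup $S_\xi(t)$ on $\X$. By Lemma~\ref{lem:mild} and the Arzel\`a--Ascoli theorem, $S_\xi(t)$ is compact for $t>r$. Its generator thus has only eigenvalues of finite multiplicity, finitely many in each right half-plane, and they determine the nonzero spectrum of $S_\xi(t)$ \cite[Section V.3]{EN}. The next lemma adds the Jordan structure to the characteristic equation of \cite{FVM}.

\begin{lemma}\label{lem:root}
Let $1+\lambda\tau_s\neq0$, and let $m\ge0$ be the order of $\lambda$ as a zero of $F$. The generalized eigenspace of the generator at $\lambda$ has dimension $m$. For $m\ge1$ it is a single Jordan block, and the eigenvector has nonzero firing rate.
\end{lemma}

\begin{proof}
As in threshold integration \cite{Ric}, solve
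\[
j=(A+\mu)\varphi-D\varphi'+Jk(s)\phi_0,\qquad j'=-s\varphi\quad(v\ne H)
\]
downwards from $\varphi(\theta)=0$, $j(\theta)=1$, with $\varphi$ continuous and $j(H^+)-j(H^-)=e^{-s\tau_0}$. Then $\varphi(\cdot,s)\in\Y$ is holomorphic near $s=\lambda$ and has unit firing rate. Integration by parts gives, for every test function,
\[
s\int f\varphi=\int(\Lc^*f)\varphi+Jk(s)\int f'\phi_0+f(H)e^{-s\tau_0}-f(\theta)+f(\alpha)j(\alpha).
\]
The choice $f=\psi$ shows that $j(\alpha)=F(s)$. Consequently
\[
(q,\nu_1,I_1)=\partial_s^l\big[e^{st}(\varphi,1,k)\big]_{s=\lambda}
\]
solves the linearized system with the extra term $f(\alpha)\,\partial_s^l[e^{st}F(s)]_{s=\lambda}$ in \eqref{eq:linear}. For $l<m$ this term vanishes, and we obtain solutions with rates $t^le^{\lambda t}$.

Conversely, take a solution of the form $e^{\lambda t}$ times a polynomial in $t$. Subtract the combination of the above functions, with $l$ unrestricted, that has the same rate. The difference has $\nu_1=I_1=0$. Its top coefficient $q$ satisfies $\int(\Lc^*f-\lambda f)q=0$ whenever $f(\alpha)=f'(\alpha)=0$. Since $\Lc^*-\lambda$ maps these $f$ onto $C[\alpha,\theta]$, the difference vanishes. The extra terms must then cancel for all $t$, so only $l<m$ occurs.
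\end{proof}

\subsection{Exceptional points of order three}

\begin{definition}\label{def:EP}
A parameter $\xi_*$ is a \emph{leading exceptional point of order three} if at $\xi_*$:
\begin{enumerate}
\item[(E1)] $F(s)/s$ has a zero of order exactly three at $0$ and no other zero in $\Re s\ge0$;
\item[(E2)] $\partial_\mu^2\Phi\neq0$;
\item[(E3)] the map $\xi\mapsto(f_1,f_2,f_3)$ has rank three.
\end{enumerate}
\end{definition}

By \eqref{eq:f1}, such a point has $J=1/\partial_\mu\Phi>0$, so the population is excitatory.

\section{Nonlinear dynamics near an exceptional point}\label{sec:nonlinear}

\begin{definition}
Let $\W\subset\X_1$ be a locally invariant three-dimensional manifold. A compact invariant set $\mathcal A\subset\W$ is a \emph{strange attractor} if:
\begin{enumerate}
\item it contains a dense orbit and attracts every solution starting in some nonempty open subset of $\X_1$;
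\item it carries an ergodic Sinai--Ruelle--Bowen (SRB) measure, that is, one with a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds;
\item this measure gives the time averages of continuous observables for Lebesgue almost every initial state in a nonempty open subset of $\W$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:criterion}
Let $\xi_*$ be a leading exceptional point of order three. Let $\mathcal U$ be any neighborhood of its network parameters, and $\mathcal V\subset\X$ any neighborhood of its stationary state. Then, for \eqref{eq:FP}--\eqref{eq:coupling} on $\X_1$:
\begin{enumerate}
\item[(i)] the set of parameters in $\mathcal U$ with a strange attractor in $\mathcal V$ is not Lebesgue null;
\item[(ii)] a nonempty open set of parameters in $\mathcal U$ has an exponentially stable limit cycle in $\mathcal V$;
\item[(iii)] some parameters in $\mathcal U$ have infinitely many exponentially stable limit cycles in $\mathcal V$.
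\end{enumerate}
\end{theorem}

\subsection{Reduction to three dimensions}

The proof rests on two propositions. The first is proved in Appendix~\ref{app:manifold}.

\begin{proposition}\label{prop:manifold}
Assume (E1) and fix $l\in\mathbb N$. There is a neighborhood $\mathcal V_0$ of the stationary state such that, for $\xi$ near $\xi_*$, the semiflow has a locally invariant three-dimensional manifold $\W_\xi\subset\X_1$ with the following properties.
\begin{enumerate}
\item It contains all stationary states in $\mathcal V_0\cap\X_1$. At the state \eqref{eq:stationary}, it is tangent to the zero-mass part of the spectral subspace of the four eigenvalues near $0$.
\item The flow on it is generated by a vector field that is $C^l$ jointly in the state and $\xi$.
\item There is a continuous retraction onto $\W_\xi$ from a neighborhood of it in $\X_1$. The solutions starting at a state $\mathbf x$ and at its image differ by at most $Ce^{-ct}\operatorname{dist}(\mathbf x,\W_\xi)$, with $c>0$, as long as they stay in $\mathcal V_0$.
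\end{enumerate}
\end{proposition}

After rescaling, the reduced flow will be close to
\begin{equation}\label{eq:limit}
x'''+c_2x''+c_1x'=1-x^2 .
\end{equation}
Consider a family of plane embeddings
\[
T_a(X,W)=(1-aX^2,0)+E(a,X,W),\qquad a\in[\tfrac12,3],\quad |X|,|W|\le3 .
\]
We call it \emph{$(C,d)$-H\'enon-like} if
\[
\|E\|_{C^3}\le C\sqrt d,\qquad d/C\le|\det T_a'|\le Cd,\qquad \big\|\nabla\log|\det T_a'|\big\|\le C .
\]
We use three facts, valid for fixed $C$ and all sufficiently small $d$.
\begin{enumerate}
\item[(H1)] For a positive measure set of $a$ near $2$, the map $T_a$ has a compact transitive attractor whose basin has nonempty interior \cite{BC,MV}. It carries an ergodic SRB measure \cite{BY}, which gives the time averages of almost every point of the basin \cite{BV}.
\item[(H2)] For $a$ near $\frac12$ there is an attracting hyperbolic fixed point. Indeed, $1-X^2/2$ has a fixed point with multiplier $1-\sqrt3$.
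\item[(H3)] For some $a$ there are infinitely many attracting hyperbolic periodic orbits. This is the theorem of Newhouse and Robinson \cite{New,Rob} for generic unfoldings of a quadratic homoclinic tangency of an area-contracting saddle. Such a tangency occurs near $a=2$, where the critical value $1$ of $1-aX^2$ crosses the positive preimage of the negative fixed point with nonzero speed \cite[Chapter 6]{PT}.
\end{enumerate}

\begin{proposition}\label{prop:henon}
There is a constant $C$ such that, for arbitrarily small $d$, equation \eqref{eq:limit} has a $(C,d)$-H\'enon-like family of return maps to transverse sections, along a segment in the $(c_1,c_2)$-plane.
\end{proposition}

This is a form of the results of \cite{IR,BIR} that survives perturbations of finite smoothness, as center manifolds require. We prove it in Appendix~\ref{app:henon}.

\subsection{Emergence of strange attractors}

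\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Take $l$ large in Proposition~\ref{prop:manifold}, and let $B(\xi)$ be the linearization of the reduced field at the stationary state. The conserved functional $M$ vanishes on the stable subspace, so it is nonzero on the four-dimensional spectral subspace. Restricting to $M=0$ removes one zero eigenvalue. By Lemma~\ref{lem:root}, the characteristic polynomial
\[
s^3+e_2s^2+e_1s+e_0
\]
of $B(\xi)$ has as roots the three small zeros of $F(s)/s$. It therefore differs from $F(s)/s$ by a nonvanishing analytic factor. By (E3), the functions $e_0,e_1,e_2$ belong to a coordinate system centered at $\xi_*$.

Again by Lemma~\ref{lem:root}, $B(\xi_*)$ is one Jordan block, and the rate functional $\nu_1$ is nonzero on its eigenvector. Thus $y=(\nu_1,\nu_1B,\nu_1B^2)$ are coordinates on the tangent space, and by projection on $\W_\xi$. In these coordinates
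\begin{equation}\label{eq:reduced}
\begin{aligned}
\dot y_1&=y_2+O(|y|^2),\qquad \dot y_2=y_3+O(|y|^2),\\
\dot y_3&=-e_0y_1-e_1y_2-e_2y_3+\gamma(\xi)y_1^2+O\big(|y|(|y_2|+|y_3|)+|y|^3\big).
\end{aligned}
\end{equation}

We claim that $\gamma_*:=\gamma(\xi_*)\ne0$. For small $m$, change only the coupling in $\xi_*$, to
\[
J(m)=\frac{m}{\Phi(\mu_*+m,D_*)-\Phi(\mu_*,D_*)} .
\]
By (E2), $J'(0)\neq0$, so \eqref{eq:f1} gives $|e_0|\asymp|m|$. This network has a second stationary state, with input $\mu_*+m$. It lies on $\W_\xi$, and $|y|\asymp|m|$ there because $\partial_\mu\Phi>0$. The first two equations of \eqref{eq:reduced} give $y_2,y_3=O(m^2)$. The third then gives $\gamma y_1^2=e_0y_1+O(m^3)$, which proves the claim.

Now set $e_j=\varepsilon^{3-j}c_j$ and $y_j=-\varepsilon^{j+2}Y_j/\gamma_*$, and use the slow time $\varepsilon t$. If there is a fourth parameter coordinate, scale it by $\varepsilon$. As $\varepsilon\to0$, the field \eqref{eq:reduced} converges in $C^4$, on compact sets of states and parameters, to the field of
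\[
Y'''+c_2Y''+c_1Y'+c_0Y=-Y^2,\qquad Y=Y_1 .
\]
For $c_0=-2$ and $x=Y-1$ this is \eqref{eq:limit}.

Fix a family from Proposition~\ref{prop:henon}, with $d$ so small that (H1)--(H3) hold with the constant $2C$. Its return maps involve a compact set of finite orbit segments. For small fixed $\varepsilon$, the reduced flow therefore has a $(2C,d)$-H\'enon-like family along the same segment, and along every sufficiently small translate of it in parameter space. Suspend the attractors in (H1)--(H3). Fubini's theorem then gives (i)--(iii) on $\W_\xi$, in terms of $\xi$.

All these orbits lie within $O(\varepsilon^3)$ of the stationary state, hence well inside $\mathcal V\cap\mathcal V_0$. By property 3 of Proposition~\ref{prop:manifold}, the basins have nonempty interior in $\X_1$ and the cycles are exponentially stable in $\X_1$. Finally, the map from $\xi$ to the network parameters has Jacobian $1-J\partial_\mu\Phi$. This is nonzero because $e_0\ne0$, so open sets and non-null sets are preserved.
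\end{proof}

\begin{remark}
On $\W_\xi$ we have $\nu-\Phi=y_1+O(|y|^2)$. Thus the chaotic variable $x$ is, to leading order, the rescaled firing rate itself.
\end{remark}

\section{Exceptional points induced by refractoriness}\label{sec:existence}

Put $\ell=\theta-\alpha$ and $h=(H-\alpha)/\ell$. We use the variable $x=(v-\alpha)/\ell\in[0,1]$ and measure time in units of $\ell^2/D$, which does not affect (E1)--(E3). Set
\[
b=\frac{\ell\mu}D,\qquad \tau=\frac{D\tau_0}{\ell^2},\qquad \kappa=\frac{J\Phi\ell}{D},\qquad \widetilde A=\frac{\ell A}{D}=\frac{\tau_0A}{\ell\tau}.
\]
The triple $(b,\tau,\kappa)$ replaces $(\mu,D,J)$ as coordinates. Now $\psi''+(b+\widetilde A)\psi'=s\psi$, and \eqref{eq:stationary}, \eqref{eq:F} give
\begin{equation}\label{eq:Fscaled}
F(s)=\psi(1,s)-e^{-s\tau}\psi(h,s)-\kappa k(s)N(s),\qquad N(s)=\int_h^1\!\!\int_0^y\frac{w(x)}{w(y)}\,\psi'(x,s)\,dx\,dy .
\end{equation}
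The rescaled rate is $1/(\tau+T)$, where
\[
T=\int_h^1\!\!\int_0^y\frac{w(x)}{w(y)}\,dx\,dy .
\]
Condition (E2) therefore reads
\begin{equation}\label{eq:E2}
2(\partial_bT)^2\ne(\tau+T)\,\partial_b^2T .
\end{equation}

The main difficulty is (E1), which concerns infinitely many eigenvalues. We use the fact that a zero of high order on the imaginary axis can exclude zeros to its right. This idea is familiar from order stars \cite{WHN} and from delay equations \cite{MBN}.

\begin{lemma}\label{lem:count}
Let $P,Q$ be real entire functions with $P(0)=1$. Let $\tau>0$, and suppose that $F=P-e^{-s\tau}Q=O(s^4)$ at $0$. Assume:
\begin{enumerate}
\item[(a)] $|P(i\omega)|^2-|Q(i\omega)|^2\ge c\,\omega^4$ for some $c>0$ and all real $\omega$;
\item[(b)] $P$ has at most two zeros in $\Re s>0$, and $Q/P\to0$ as $s\to\infty$ in $\Re s\ge0$.
\end{enumerate}
Then $F$ has a zero of order exactly four at $0$ and no other zero in $\Re s\ge0$.
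\end{lemma}

\begin{proof}
Write $F/P=1-e^{-s\tau}Q/P=f_4s^4+O(s^5)$. The left side of (a) equals $2f_4\omega^4+O(\omega^5)$, so $f_4>0$. Moreover, $F/P$ has positive real part on the punctured imaginary axis and on large right semicircles. Apply the argument principle to a large right half-disc with a small half-disc at $0$ removed. Along the small semicircle the argument decreases by $4\pi+o(1)$, and at both of its ends the principal argument is $o(1)$. So $F$ has two zeros fewer than $P$ in $\Re s>0$, and hence none.
\end{proof}

\begin{remark}\label{rem:persist}
Suppose that real-analytic functions $F_j$, vanishing at $s=0$, extend holomorphically in $s$ and in three parameters and converge locally uniformly to a function satisfying (E1) and (E3). Suppose also that, for real parameters, their zeros in $\Re s\geq0$ lie in a fixed disc. Then for large $j$ the inverse function theorem gives nearby real parameters with $f_1=f_2=f_3=0$ and (E3). Hurwitz's theorem gives (E1) there.
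\end{remark}

\subsection{Arbitrary neurons with exponential synapses}

\begin{theorem}\label{thm:every}
There is an absolute constant $\varepsilon_0>0$ with the following property. For all $\alpha<H<\theta$, $A\in C[\alpha,\theta]$, $\tau_0>0$ and $0\le\delta\le\varepsilon_0\tau_0$, there is a leading exceptional point of order three $(\mu,D,J,\tau_s)$ with $\tau_s>0$. In particular, conclusions (i)--(iii) of Theorem~\ref{thm:criterion} hold.
\end{theorem}

\begin{proof}
Let $b=-\beta$ with $\beta\to\infty$, and put $\Theta=e^\beta/\beta^2$. Write $s=z/\Theta$ and $\tau=\eta\Theta$, and let the rescaled synaptic time constant be $\sigma\Theta$. We take $(\eta,\kappa,\sigma)$ in a small complex neighborhood of $(2,3,\frac23)$. Then $\widetilde A=O(1/\Theta)$, so $w(x)=e^{-\beta x}(1+o(1))$ uniformly.

\emph{Step 1: the limit of $F$.} We have $\psi=\sum_js^ju_j$, where $u_0=1$ and
\[
u_{j+1}(x)=\int_0^x\frac1{w(y)}\int_0^yw\,u_j .
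\]
Let $\bar u_j$ denote these functions for $\widetilde A=0$. For large $\beta$ we have $|u_j|\le2^j\bar u_j$ and $u_1=(1+o(1))\bar u_1$. Directly,
\[
\bar u_1(x)=\frac{e^{\beta x}-1-\beta x}{\beta^2}\le\Theta e^{-\beta(1-x)},\qquad \bar u_2\le\Theta/\beta .
\]
Since $\bar u_j$ is nondecreasing, $\bar u_{j+1}'\le\bar u_j\bar u_1'$, and so $\bar u_j\le\bar u_1^j/j!$. Hence $\bar u_{j+2}\le\bar u_2(1)\bar u_j\le\Theta^{j+1}/(\beta\,j!)$. Summing the series gives
\begin{equation}\label{eq:psilimit}
\psi(x,z/\Theta)=1+ze^{-\beta(1-x)}+o(1),
\end{equation}
uniformly in $x$ and locally uniformly in $z$.

The identity $w\psi'=s\int_0^xw\psi$ turns $N$ into
\[
N(s)=s\int_0^1\psi(x,s)\Omega(x)\,dx,\qquad \Omega(x)=\int_{h\vee x}^1(y-x)\frac{w(x)}{w(y)}\,dy .
\]
Here $|\Omega(x)|\le2\Theta\beta e^{-\beta x}$ and $\Omega(t/\beta)/(\Theta\beta)\to e^{-t}$. By dominated convergence, $N(z/\Theta)\to z$. Thus $F$ converges locally uniformly, away from the pole of $k$, to
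\[
F_\infty(z)=1+z-e^{-\eta z}-\frac{\kappa z\,e^{-z\eta\delta/\tau_0}}{1+\sigma z}.
\]

\emph{Step 2: the limit satisfies (E1) and (E3).} First let $\delta=0$. The coefficients of $z,z^2,z^3$ in $F_\infty$ are
\[
1+\eta-\kappa,\qquad \kappa\sigma-\eta^2/2,\qquad \eta^3/6-\kappa\sigma^2 .
\]
They vanish at $(\eta,\kappa,\sigma)=(2,3,\frac23)$, where their Jacobian determinant is $\frac23$. At this point $(1+\sigma z)F_\infty=P-e^{-2z}Q$, with
\[
P=1-\tfrac43z+\tfrac23z^2,\qquad Q=1+\tfrac23z,\qquad |P(i\omega)|^2-|Q(i\omega)|^2=\tfrac49\omega^4 .
\]
Lemma~\ref{lem:count} gives (E1). For real parameters, $F_\infty=z+O(1)$ in $\Re z\ge0$, uniformly in $\delta$. By Remark~\ref{rem:persist}, (E1) and (E3) hold at nearby parameters whenever $\delta/\tau_0\le\varepsilon_0$, for an absolute constant $\varepsilon_0$.

\emph{Step 3: there are no large zeros.} Let the parameters be real. The function $\psi(x,\cdot)$ is entire of order $\frac12$, so
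\begin{equation}\label{eq:product}
\psi(x,s)=\prod_{j\geq1}\Big(1+\frac s{\lambda_j(x)}\Big),\qquad \sum_j\frac1{\lambda_j(x)}=u_1(x).
\end{equation}
Here $0<\lambda_1(x)<\lambda_2(x)<\cdots$ are the Neumann--Dirichlet eigenvalues on $(0,x)$, which decrease with $x$. By \eqref{eq:psilimit} and Hurwitz's theorem, $\Theta\lambda_1(1)\to1$. For $\Re s\ge0$, the modulus $|1+s/\lambda|$ decreases with $\lambda$. Keeping only the first factors of the quotient, we get
\[
\Big|\frac{\psi(x,s)}{\psi(1,s)}\Big|\le\frac{1+|s|u_1(x)}{|s|/\lambda_1(1)}\le\frac2{|z|}+4e^{-\beta(1-x)} .
\]
The bound on $\Omega$ then gives $|N/\psi(1,s)|\le4+8\beta e^{-\beta}|z|$. Since $|k|\le1/(\sigma|z|)$, we obtain
\[
F/\psi(1,s)=1+O(1/|z|)+o(1)
\]
uniformly in $\Re z\geq0$. Remark~\ref{rem:persist} now gives (E1) and (E3) for all large $\beta$.

\emph{Step 4: condition (E2).} Each derivative in $b$ multiplies the integrand of $T$ by $x-y$, and the integrand concentrates at $(x,y)=(0,1)$. Hence $\partial_b^jT\sim(-1)^j\Theta$ for $j=0,1,2$. In the limit, \eqref{eq:E2} becomes $2\ne1+\eta$, which holds for $\eta$ near $2$.
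\end{proof}

For $\delta=0$ and large $\beta$, this exceptional point has $\tau_s\approx\tau_0/3$ and firing rate $\Phi\approx2/(3\tau_0)$, whatever the neuron.

\subsection{Instantaneous synapses}

\begin{theorem}\label{thm:instant}
There are $h_*\in(0.493,0.495)$ and $\varepsilon_1>0$ with the following property. Let $\tau_s=0$ and $\tau_0>0$, and assume
\[
|h-h_*|<\varepsilon_1,\qquad \tau_0(\max A-\min A)<\varepsilon_1\ell,\qquad 0\le\delta<\varepsilon_1\tau_0 .
\]
Then there is a leading exceptional point of order three $(\mu,D,J)$. In particular, conclusions (i)--(iii) of Theorem~\ref{thm:criterion} hold.
\end{theorem}

For LIF neurons the second condition is just $\tau_0<\varepsilon_1$. For a constant leak it always holds.

\begin{proof}
In Steps 1--4 we take $\widetilde A=0$ and $\delta=0$, and work at $b=0$. Then $\psi=\cosh(x\sqrt s)$. With $m_j:=(1-h^j)/j!$, we have $F=P-e^{-s\tau}Q$, where
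\[
P=\cosh\sqrt s-\kappa N=\sum_jP_js^j,\qquad Q=\cosh(h\sqrt s),
\]
\[
N=\int_h^1\big(\cosh(x\sqrt s)-1\big)dx=\sum_{j\ge1}m_{2j+1}s^j .
\]

\emph{Step 1: the triple zero.} Expanding $F$ gives
\begin{gather*}
f_1=m_2+\tau-\kappa m_3,\qquad f_2=m_4+\frac{\tau h^2}2-\frac{\tau^2}2-\kappa m_5,\\
f_3=m_6+\frac{\tau h^4}{24}-\frac{\tau^2h^2}4+\frac{\tau^3}6-\kappa m_7 .
\end{gather*}
Let $n_1=m_5/m_3$, $n_2=m_7/m_3$ and $g=h^2/2-n_1$. Then $f_1=f_2=0$ for
\[
\tau=g+\sqrt{g^2+2(m_4-n_1m_2)},\qquad \kappa=(m_2+\tau)/m_3 .
\]
To the digits shown, these formulas give
\[
\begin{array}{c|ccccc}
h&n_1&n_2&\tau&\kappa&f_3\\\hline
0.493&0.0551524&0.00134297&0.269025&4.41389&+9.0\cdot10^{-6}\\
0.495&0.0552104&0.00134493&0.270224&4.42269&-1.1\cdot10^{-5}
\end{array}
\]
So $f_3=0$ at some $h_*$ in between, and we fix $h=h_*$. The $m_j$ decrease with $h$, while $n_1$ and $n_2$ increase. Bounding each quantity by its endpoint values gives
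\begin{equation}\label{eq:box}
\begin{gathered}
0.05515<n_1<0.05522,\qquad 0.001342<n_2<0.001345,\\
0.268<\tau<0.271,\qquad 4.39<\kappa<4.44 .
\end{gathered}
\end{equation}

\emph{Step 2: hypothesis (a) of Lemma~\ref{lem:count}.} For real $x,y$,
\begin{equation}\label{eq:coshprod}
\cosh(x\sqrt s)\cosh(y\sqrt{-s})=\sum_{j\ge0}\frac{\Re(x+iy)^{2j}}{(2j)!}\,s^j .
\end{equation}
We have $P=\int\cosh(x\sqrt s)\,\pi(dx)$. The signed measure $\pi$ consists of a unit mass at $1$, a mass $\kappa(1-h)$ at $0$, and the density $-\kappa$ on $[h,1]$. Therefore $|P(i\omega)|^2-|Q(i\omega)|^2=\sum_jC_j\omega^{2j}$, with
\[
(4j)!\,C_j=(-1)^j\iint\Re(x+iy)^{4j}\,\pi(dx)\pi(dy)-4^jh^{4j}.
\]
Since $F=O(s^4)$, we have $C_0=C_1=0$. Next, $P_1=h^2/2-\tau<0$, $P_3>0$ and $2P_4>1/8!$, so
\[
C_2=P_2^2-2P_1P_3+2P_4-16h^8/8!>0 .
\]
For $j\ge3$ put $n=4j$ and integrate explicitly, using $(1+i)^n=(-4)^j$ and $|h+i|^2<\frac54$. Dropping the positive contribution of the corner $(h,h)$ gives
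\begin{align*}
n!\,C_j\ge{}&4^j\Big[1-\frac{2\kappa}{n+1}+\frac{2\kappa^2}{(n+1)(n+2)}\Big]-\frac{2\kappa(5/4)^{2j+1/2}}{n+1}\\
&-\frac{2\kappa^2(5/4)^{2j+1}}{(n+1)(n+2)}-2\kappa(1-h)-4^jh^{4j}.
\end{align*}
The minimum of the bracket over $\kappa$ is $n/(2n+2)\ge\frac6{13}$. Hence
\[
n!\,C_j\ge\tfrac6{13}\,4^j-2\,(25/16)^j-6>0 .
\]
This proves (a) with $c=C_2$.

\emph{Step 3: hypothesis (b).} The function $R=P/\cosh\sqrt s$ is holomorphic in $\Re s\ge0$ and tends to $1$ at infinity there, while $Q/\cosh\sqrt s\to0$. Also $R(0)=1$, and $R$ has no imaginary zero by Step 2. By \eqref{eq:coshprod},
\[
-\kappa^{-1}\,|\cosh\sqrt{i\omega}|^2\,\Im R(i\omega)=\sum_{j\ge0}d_j\omega^{2j+1},
\]
where
\[
(4j+3)!\,d_j=-2\cdot4^j-(-1)^j\Re(h+i)^{4j+3}+(-1)^j(4j+3)(1-h).
\]
Thus $d_0=m_3>0$. For $j\ge1$ we have $d_j<0$, because $2\cdot4^j>(5/4)^{2j+3/2}+0.51(4j+3)$. So $R(i\omega)$ is real for exactly one $\omega>0$. The net change of its argument is then at most $2\pi$ along the positive axis and at most $4\pi$ along the whole axis. Hence $P$ has at most two zeros in $\Re s>0$, and Lemma~\ref{lem:count} gives (E1).

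\emph{Step 4: nondegeneracy.} For small $b$ we have $T=m_2-bm_3+b^2m_4+O(b^3)$. Since $\tau+m_2=\kappa m_3$, condition \eqref{eq:E2} reduces to $m_3\neq\kappa m_4$. It holds because $m_3<0.147<0.171<\kappa m_4$.

To first order in $b$, the coefficients of $s^j$, $j\geq1$, in $\psi$ and $N$ are
\[
\frac{x^{2j}}{(2j)!}-\frac{jb\,x^{2j+1}}{(2j+1)!}\qquad\text{and}\qquad m_{2j+1}-(j+1)b\,m_{2j+2}.
\]
Also $\partial_\tau F=sP+O(s^5)$. The derivatives of $(f_1,f_2,f_3)$ in $\kappa$, $\tau$ and $b$ are therefore $-m_3(1,n_1,n_2)$, $(1,P_1,P_2)$ and $(B_1,B_2,B_3)$. By \eqref{eq:box},
\begin{align*}
B_1&=-m_3+2\kappa m_4>0.197,\\
B_2&=-2m_5-\tau h^3/6+3\kappa m_6<-0.0032,\\
B_3&=-3m_7-\tau h^5/60+\tau^2h^3/12+4\kappa m_8<0.00047 .
\end{align*}
Likewise $-0.205<P_1-n_1<0$ and $P_2-n_2=\frac1{24}-\kappa m_5-n_2>0.0043$. Up to the factor $-m_3$, the Jacobian determinant is
\[
(P_1-n_1)(B_3-n_2B_1)-(P_2-n_2)(B_2-n_1B_1)>-0.205\cdot0.00021+0.0043\cdot0.014>0 .
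\]
This proves (E3).

\emph{Step 5: perturbation.} We need a high-frequency bound that is uniform over bounded real drifts $c=b+\widetilde A$. Put $y_\pm=\psi\pm\psi'/\sqrt s$ and $\zeta=y_-/y_+$. Then
\[
\zeta'=-2\sqrt s\,\zeta+\tfrac c2(1-\zeta^2),\qquad \zeta(0)=1,\qquad y_+'/y_+=\sqrt s-\tfrac c2(1-\zeta).
\]
For large $s$ with $\Re s\ge0$, it follows that $|\zeta|\le1$ and $|\zeta(1)|\le\frac12$. Therefore
\[
|\psi(x,s)|+|s|^{-1/2}|\psi'(x,s)|\le C|\psi(1,s)|\,e^{-(1-x)\sqrt{|s|/2}} .
\]
The weight of $\psi'(x,s)$ in $N$ is $O(1-x)$. So, locally uniformly in $h<1$,
\begin{equation}\label{eq:high}
|\psi(h,s)|+|N(s)|\le C|s|^{-1/2}|\psi(1,s)| .
\end{equation}
The zeros of \eqref{eq:Fscaled} in $\Re s\ge0$ thus stay in a fixed disc.

Finally, absorb $\min A$ into $\mu$. As $h\to h_*$, $\tau_0A/\ell\to0$ and $\delta/\tau_0\to0$, the function $F$ converges to the unperturbed one, holomorphically in $(s,b,\tau,\kappa)$. Remark~\ref{rem:persist} gives (E1) and (E3), and \eqref{eq:E2} persists by continuity.
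\end{proof}

In the original units, this exceptional point has $D\approx0.27\,\ell^2/\tau_0$, $J\approx2.86\,\ell$ and $\Phi\approx0.42/\tau_0$.

\subsection{Populations without refractoriness}\label{sec:none}

At the exceptional point of Theorem~\ref{thm:instant}, diffusion dominates the net drift. We now remove the refractory period in this input regime.

\begin{proposition}\label{prop:none}
For each $h\in(0,1)$ there is $\varepsilon_2>0$ with the following property. Let $\tau_0=0$ and $\ell\|A+\mu\|_\infty<\varepsilon_2D$. For all $J>0$, $\delta\ge0$ and $\tau_s\ge0$, the function $F(s)/s$ has:
\begin{enumerate}
\item no zero in $\Re s\ge0$ if $J\partial_\mu\Phi<1$;
\item a simple zero at $0$, and no other in $\Re s\ge0$, if $J\partial_\mu\Phi=1$;
\item a positive real zero if $J\partial_\mu\Phi>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:product}, $\Delta$ vanishes in $\Re s\ge0$ only at $0$. So $\Hc$ is holomorphic there, and it tends to $0$ at infinity by \eqref{eq:high}. We claim that $|\Hc(i\omega)|<\Hc(0)$ for real $\omega\ne0$.

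First take zero drift. Put $y=\sqrt{|\omega|/2}$ and
\[
\Xi(u)=\frac{\cosh u-\cos u}{u^2}=1+\frac{u^4}{360}+\cdots .
\]
This function increases on $u\geq0$. It is also log-convex. Indeed,
\[
(\log\Xi)''=\frac2{u^2}-\frac{2\sinh u\sin u}{(\cosh u-\cos u)^2},
\]
and $\cosh u-\cos u$ is at least $u^2$ and, by Cauchy--Schwarz, at least $\sinh u\sin u$. Factoring $\cosh\sqrt s-\cosh(h\sqrt s)$ gives
\[
|\Delta(i\omega)|=(1-h^2)y^2\sqrt{\Xi((1+h)y)\,\Xi((1-h)y)}\ge(1-h^2)y^2\,\Xi(y).
\]
Moreover $|N(i\omega)|\le y^2\int_h^1x^2\,\Xi(xy)\,dx$. Hence $|\Hc(i\omega)|/\Hc(0)$ is at most a weighted average of $\Xi(xy)/\Xi(y)$ over $h<x<1$. This average is less than $1$, and it is at most $1-c\omega^2$ near $0$. Together with \eqref{eq:high}, these bounds preserve the claim under small drifts.

The maximum principle now gives $|\Hc(s)|<\Hc(0)$ for $\Re s\ge0$, $s\neq0$, and Hopf's boundary lemma gives $\Hc'(0)<0$. Since $|k|\le1$ and $k'(0)\le0$, the first two assertions follow. In the third case, $1-Jk\Hc$ is negative at $0$ and tends to $1$ at $+\infty$.
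\end{proof}

\section{Discussion}

A single excitatory population with an absolute refractory period can sustain macroscopic chaos without inhibitory feedback, adaptation or heterogeneity. With a suitably tuned exponential synapse and input, and zero or short delay, this holds for every neuron of the class \eqref{eq:FP}--\eqref{eq:BC}. For the neurons of Theorem~\ref{thm:instant}, neither synaptic filtering nor a transmission delay is needed. The same theorems prove the existence of stable limit cycles in excitatory refractory populations, although not at the parameters simulated in \cite{FVM}.

The mechanism is clearest in the limit used for Theorem~\ref{thm:every}. Each spike removes a neuron from the excitable pool for a fixed time, which acts as a delayed negative feedback, as in the rate model of \cite{CE}. Excitation can cancel this feedback in the first three orders of the low-frequency response. In that limit the cancellation says that $P/Q$ is a Pad\'e approximant of the refractory delay $e^{-2z}$.

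The results are local. The attractors we construct are small and slow, the noise dominates the leak, and the constants $\varepsilon_j$ are not explicit. The barrier $\alpha$ is finite and $D$ does not depend on the rate. Proposition~\ref{prop:none} concerns only the loss of stability of stationary states, and does not exclude distant attractors when $\tau_0=0$. Conditions (E1)--(E3) involve only quantities that are routinely computed, so they can be used to search for chaos at physiological noise levels. Whether they hold there remains open.

\appendix

\section{Kernel bounds and the center manifold}\label{app:manifold}

\begin{proof}[Proof of Lemma~\ref{lem:mild}]
Let $\Gamma_t$ be the Gaussian kernel on $\mathbb R$. By the method of images, $U(t)p=\Gamma_t*p^o$ and $K(t)p=-\Gamma_t'*p^e$. Here $p^o$ is the extension of $p$ that is odd about $\theta$ and even about $\alpha$, and $p^e$ has the opposite parities. With $y=|\theta-v|$, either extension $\tilde p$ satisfies $|\tilde p|\le\|p\|y$ on $\mathbb R$. Hence, in the sector,
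\[
|\Gamma_t^{(j)}*\tilde p\,(v)|\le C|t|^{-j/2}(y+|t|^{1/2})\|p\| .
\]
For $y\ge|t|^{1/2}$ this gives the stated bounds. For $y\le|t|^{1/2}$, use that $U(t)p$ and $K(t)p$ vanish at $\theta$, and integrate the bound on the next derivative. The function $G_t(\cdot,H)$ is $O(|t|^{-1/2})$, vanishes at $\theta$, and has a uniformly bounded derivative near $\theta$ because $H<\theta$.

Holomorphy and compactness follow from the smoothness of $\Gamma_t$. The eigenfunctions are $\sin((2j+1)\pi y/2\ell)$. Their quotients by the first one span the polynomials in $\cos(\pi y/\ell)$. They therefore span a dense subspace of $\Y$, which gives strong continuity.

Equation \eqref{eq:mild} is equivalent to \eqref{eq:weak} for these eigenfunctions. By approximation in $H^2$, it is then equivalent to \eqref{eq:weak} for all test functions with $f(\theta)=0$. To recover $f=1$, take $f_\epsilon=\chi(y/\epsilon)$ with $\chi$ smooth, $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. For $p\in\Y$ we have $D\int f_\epsilon''p\to Dp'(\theta)=-\nu$ boundedly, and $\int|f_\epsilon'p|\to0$.
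\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:manifold}]
We use the Lyapunov--Perron method. Let $\mathbf x$ denote the deviation from the stationary state. Fix $t_0>r$ and set $\Lambda=S_\xi(t_0)$, which is holomorphic in $\xi$ by Lemma~\ref{lem:mild}. At $\xi_*$, (E1) and Lemma~\ref{lem:root} show that $\Lambda$ has the eigenvalue $1$ with multiplicity four, and that the rest of its spectrum lies in a smaller disc.

Let $\Pi=\Pi_\xi$ be the associated Riesz projection, and let $\Pi'=1-\Pi$. Choose $\vartheta<1<\eta$ with $\vartheta\eta^{l+2}<1$ such that, on a complex neighborhood of $\xi_*$,
\[
\|\Lambda^n\Pi'\|\le C\vartheta^n,\qquad \|\Lambda^{-n}\Pi\|\le C\eta^{n/2}\qquad(n\geq0).
\]
By Cauchy's estimates, the derivatives in $\xi$ satisfy the same bounds.

\emph{Cut-off.} Multiply the quadratic term $JI_1q$ by $\chi(\Pi_{\xi_*}\mathbf x/\varrho)$. Here $\chi$ is smooth, compactly supported on the four-dimensional range, and equal to $1$ near $0$. The modified equation still conserves $M$, and it agrees with the original one on a neighborhood $\mathcal V_0$.

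On a strip $\|\Pi'\mathbf x\|\le C\varrho$, the modified term is supported in a ball of radius $O(\varrho)$. It has size $O(\varrho^2)$ and derivative $O(\varrho)$. By \eqref{eq:mild}, for small $\varrho$, $\|\Pi'\mathbf x\|\le\varrho$ and $t\le t_0$, the time-$t$ map is
\[
S_\xi(t)\mathbf x+R_t(\mathbf x,\xi),\qquad R_t=O(\varrho^2),\qquad \partial_{\mathbf x}R_t=O(\varrho).
\]
The remainder vanishes outside a ball, because $S_\xi(t)$ is invertible on the range of $\Pi$. It has bounded derivatives of every order. Write $R=R_{t_0}$.

\emph{The manifold.} The backward orbits in the strip $\|\Pi'\mathbf x\|\le\varrho$ are the solutions of
\[
\mathbf x_{-n}=\Lambda^{-n}\Pi y-\sum_{j=1}^n\Lambda^{j-n-1}\Pi R(\mathbf x_{-j})+\sum_{j>n}\Lambda^{j-n-1}\Pi'R(\mathbf x_{-j}),\qquad y\in\operatorname{Ran}\Pi_{\xi_*}.
\]
The right side preserves the strip and is an $O(\varrho)$-contraction in the norm $\sup_n\eta^{-n}\|\mathbf x_{-n}\|$.

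On bounded sets of $y$, all Picard iterates satisfy $\|\partial_{y,\xi}^m\mathbf x_{-n}\|\le C_m\eta^{mn}$ for $1\le m\le l+2$. This follows by induction on $m$. The highest derivative enters with the factor $O(\varrho)$, the other terms are products of lower derivatives, and the sums converge because $\vartheta\eta^{l+2}<1$. By interpolation, the fixed point is $C^{l+1}$ in $(y,\xi)$.

The points $\mathbf x_0$ form the graph of a map $g:\operatorname{Ran}\Pi\to\operatorname{Ran}\Pi'$ with Lipschitz constant $O(\varrho)$. The graph is tangent to $\operatorname{Ran}\Pi$ at $0$ and contains all small stationary states.

\emph{The flow.} Along these orbits, $\|\Pi'\mathbf x_t\|=O(\varrho^2)$ for all real $t$. Every time shift is therefore again such an orbit. The graphs thus carry a continuous flow, and each time-$t$ map is $C^{l+1}$ in $(y,\xi)$. A continuous flow of $C^{l+1}$ diffeomorphisms of a finite-dimensional manifold is jointly $C^{l+1}$ \cite[Chapter V]{MZ}, so its generator is $C^l$. Since $M$ vanishes on $\operatorname{Ran}\Pi'$, the zero-mass slice is the graph over $\ker M\cap\operatorname{Ran}\Pi$. This slice gives $\W_\xi$.

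\emph{Attraction.} Let $\mathbf x_0$ be close to the graph. Its forward orbit $\mathbf x_n$ stays in the strip. With $E_j=R(\mathbf x_j+\mathbf d_j)-R(\mathbf x_j)$, the equation
\[
\mathbf d_n=\Lambda^n\big[g(\Pi\mathbf x_0+\Pi\mathbf d_0)-\Pi'\mathbf x_0\big]+\sum_{0\le j<n}\Lambda^{n-j-1}\Pi'E_j-\sum_{j\ge n}\Lambda^{n-j-1}\Pi E_j
\]
defines a contraction in the norm $\sup_n\vartheta^{-n/2}\|\mathbf d_n\|$. Its solution is continuous in $\mathbf x_0$ and has norm at most $C\|g(\Pi\mathbf x_0)-\Pi'\mathbf x_0\|$. The sequence $\mathbf x_n+\mathbf d_n$ is an orbit on the graph. It has the same mass as $\mathbf x_0$ because $\mathbf d_n\to0$. The required retraction is $\mathbf x_0\mapsto\mathbf x_0+\mathbf d_0$.
\end{proof}

\section{H\'enon-like return maps}\label{app:henon}

Notation in this appendix is local. Equation \eqref{eq:limit} has equilibria $O_\pm$ at $x=\pm1$. Let $k^3=11/120$ and $c_*=19/(30k)$. At $(c_1,c_2)=(c_*,0)$, the point $O_-$ has eigenvalues $2k$ and $-k\pm i\omega$ with $\omega\neq0$, and $O_+$ has the opposite ones. The solution of Kuramoto and Tsuzuki \cite{KT},
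\[
x=\tfrac12(11T^3-9T),\qquad T=\tanh kt,
\]
joins $O_-$ to $O_+$. After rescaling, this equation is the Michelson system $X'''+X'+X^2/2=c^2$ with $c=15\sqrt{22/19^3}$. We use the following theorem from \cite{IR}; see also \cite[Section 5]{BIR}.

\begin{quote}
At this parameter, the two-dimensional manifolds $W^u(O_+)$ and $W^s(O_-)$ meet along an orbit, and the intersection is topologically transverse.
\end{quote}

\begin{proof}[Proof of Proposition~\ref{prop:henon}]
\emph{Step 1: the one-dimensional connection splits.} Let $\mathbf d(c_1,c_2)\in\mathbb R^2$ be the displacement between $W^u(O_-)$ and $W^s(O_+)$ on a section transverse to the explicit orbit. Suppose that $\partial_{c_1}\mathbf d(c_*,0)=0$. Differentiating the two half-orbits in $c_1$ then gives a bounded solution of $L\zeta=-x'$, where $L=\partial^3+c_*\partial+2x$.

Since $x$ is odd, the even solutions of $L^*w=0$ form a two-dimensional space. So do the solutions that decay at $+\infty$. Hence there is an even solution $w\ne0$ that decays exponentially at both ends. It is orthogonal to $L\zeta$ whenever $\zeta$ and its derivatives grow at most polynomially. In particular, it is orthogonal to
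\[
x',\qquad L(tx')=3x'''+c_*x',\qquad Lx=1+x^2,\qquad 20\,LT=209T^4-178T^2+9 .
\]
Now $1-x^2=x'''+c_*x'$, and $x'$ is a multiple of $11T^4-14T^2+3$. So $w$ is orthogonal to $1$, $T^2$ and $T^4$.

For odd $n$, $LT^n$ is an even polynomial in $T$ of degree $n+3$, with leading coefficient $11-\frac{11}{120}n(n+1)(n+2)\ne0$. By induction, $w$ is orthogonal to all even powers of $T$. Weierstrass's theorem gives $w=0$, a contradiction.

\emph{Step 2: homoclinic orbits with negative divergence.} By Step 1 there is a ray $(c_1,c_2)=(c_*+\epsilon,c'\epsilon)$, with $c'>0$, along which $\mathbf d=\epsilon\mathbf d_0+O(\epsilon^2)$ and $\mathbf d_0\ne0$. Near $O_+$, take cylindrical coordinates in which $W^s(O_+)$ is the axis, $W^u(O_+)$ is the horizontal plane, and the linear part is in real Jordan form. The angle and the logarithm of the radius then grow at rates close to positive constants.

For small $\epsilon>0$, the curve $W^u(O_-)$ enters at distance $\asymp\epsilon$ from the axis, at an angle that converges as $\epsilon\downarrow0$. It leaves a fixed small cylinder at a point that depends continuously on $\epsilon$. As $\epsilon\downarrow0$, the height of this point tends to $0$ and its angle tends to infinity.

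By topological transversality, the horizontal exit circle contains a short arc whose ends lie on opposite sides of a piece of $W^s(O_-)$. The exit point runs along this arc infinitely often, at heights tending to $0$. So the splitting of $W^u(O_-)$ and $W^s(O_-)$ changes sign on parameter intervals accumulating at $0$. Measured on a planar section, the splitting is analytic in $\epsilon$. There are therefore homoclinic parameters $\epsilon_j\downarrow0$ at which it vanishes to finite odd order.

\emph{Step 3: the return map.} At $\epsilon_j$, the eigenvalues of $O_-$ are proportional to $1$ and $-\rho\pm i\varpi$. Their sum is $-c_2<0$, so $\rho>\frac12$, and $\rho\to\frac12$ as $j\to\infty$. A resonance of order at most $N$ requires $\rho$ to be rational with denominator at most $N$. For large $j$ there is thus no such resonance, and $\rho<\frac34$.

A smooth family of saddles without resonances up to order $N$ is $C^8$-linearizable, jointly in the parameter, where $N$ is locally bounded in terms of the eigenvalues \cite{Tak}. Fix a large $j$, and take linearizing coordinates $(\zeta,z)\in\mathbb C\times\mathbb R$. Normalize them so that the homoclinic orbit leaves through $(0,1)$ and returns through $(1,0)$.

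A point $(u,z)$ of the section $\Im\zeta=0$, near $(1,0)$ and with $z>0$, reaches $z=1$ at $\zeta=uz^{\rho-i\varpi}$. It returns to the section at
\[
\bar u=U(\zeta,e),\qquad \bar z=e^m+Z(\zeta,e),\qquad U(0,0)=1,\quad Z(0,e)=0 .
\]
Here $m$ is odd and $e$ is a suitable local parameter centered at $\epsilon_j$. Since $(U,Z)$ is a local diffeomorphism in $\zeta$, we have $Z=\Re(c\zeta)+O(|\zeta|^2)$ with $c\neq0$.

\emph{Step 4: rescaling at a fold.} We follow the usual rescaling near a saddle-focus loop \cite{OS,Hom}. The function $z\mapsto\Re(cz^{\rho-i\varpi})$ has a geometric sequence of nondegenerate critical points. By the implicit function theorem, the equations $\bar u=u$ and $\partial_z\bar z=0$ have solutions $(u_n(e),z_n(e))$ with $\log z_n\asymp-n$. At these points
\[
|Z|\asymp|z^2\partial_z^2\bar z|\asymp z_n^\rho .
\]
The derivatives of $\bar u$ and $\bar z$ in $u$ and $\log z$ are $O(z_n^\rho)$, and each derivative in $e$ costs at most a factor $O(n)$.

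Substitute $z=z_n+z_n^{2-\rho}y$ and $u=u_n+z_n^{3/2-\rho}W$. Since $1-\rho>\rho-\frac12$, Taylor's formula gives, in $C^3$ on bounded sets of $(y,W)$,
\[
\bar y=A_n+C_ny^2+O(z_n^{\rho-1/2}),\qquad \bar W=O(z_n^{\rho-1/2}).
\]
Here $|C_n|\asymp1$ and $A_n=(e^m+Z_n-z_n)/z_n^{2-\rho}$, where $Z_n$ is the value of $Z$ at $(u_n,z_n)$.

As $m$ is odd, $A_n$ vanishes at some $e_n$ with $|e_n|^m\asymp z_n^\rho$. Put $e=e_n(1+z_n^{2-2\rho}t)$, with $z_n$ and $\rho$ evaluated at $e_n$. For bounded $t$, the function $A_n$ is $C^3$-close to a linear function whose slope is bounded away from $0$ and $\infty$. Each $t$-derivative of the other terms gains a factor that is exponentially small in $n$. We may therefore take $a=-A_nC_n\in[\frac12,3]$ as the parameter. With $X=y/A_n$, the map becomes
\[
(\bar X,\bar W)=(1-aX^2,0)+O_{C^3}(\sqrt d),\qquad d=z_n^{2\rho-1}\to0 .
\]
The affine rescaling does not change the Jacobian determinant. It equals $uz^{2\rho-1}$ times a smooth nonvanishing function of $(\zeta,e)$. So it is comparable to $d$, and its logarithm has bounded gradient in the rescaled variables. All constants are independent of $n$.
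\end{proof}

\end{document}
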